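\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}

\title{A Short Proof of the Entropy Increase Effect\\ for Retry Policy Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ReMax objective scores a policy by the best of $M$ sampled actions.
Nishimori and Parmas proved that, for $M\ge2$, its gradient widens a sufficiently narrow Gaussian policy whose mean is not a stationary point of the cost.
Their proof follows the winning sample as the scale tends to zero.
We give a proof of a few lines in which the winning sample never appears.
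We write the objective as an affine function of the scale plus the expectation of a Taylor remainder, and differentiate that expectation through the Gaussian density.
The argument yields an explicit range of scales and removes the hypothesis that excludes ties.
We also give short proofs of the two companion results, entropy decrease for $M=1$ and gradient damping, under weaker hypotheses and, for damping, with a smaller constant.
\end{abstract}

\section{Introduction}

A policy that is judged by its best attempt can profit from being random.
ReMax turns this observation into an exploration method for reinforcement learning \citep{nishimori2026emergence}, and \citet{source} carried it over to continuous actions.
The main theorem of the latter paper, its Proposition~1, is the \emph{entropy increase effect}.
Let $J^M(\mu,\sigma)$ be the expected best reward among $M\ge2$ draws from $\cN(\mu,\sigma^2I_d)$, where the reward is $-c$.
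If $c$ has a Lipschitz gradient, its level sets have Lebesgue measure zero, and $\nabla c(\mu)\ne0$, then $\partial_\sigma J^M(\mu,\sigma)>0$ for all sufficiently small $\sigma>0$.

The original proof, which is the only one we know of, has four stages.
It shows that ties have probability zero.
It derives a pathwise formula for $\partial_\sigma J^M$ from Danskin's theorem and dominated convergence.
It uses the gap between the two best linearized costs to show that the winning index stabilizes as $\sigma\downarrow0$.
Finally, it applies dominated convergence again to pass to the limit.

All four stages arise from differentiating the maximum.
We differentiate the Gaussian density instead.
We then need to control only the \emph{value} of the maximum, and Taylor's inequality does that directly.
One differentiation under the integral sign replaces the four stages.

\paragraph{Contributions.}
We prove the entropy increase effect in this way, with an explicit threshold and no condition on level sets (Proposition~\ref{prop:increase}).
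The complete argument is Lemma~\ref{lem:density} together with App.~\ref{app:increase}.
The rest of the appendix is not needed for it.
There we recover and strengthen the other two propositions of \citet{source}, keeping their numbering, and sharpen the threshold (Proposition~\ref{prop:range}).

\section{Related Work}

\textbf{Retry-based objectives.}
The statements we reprove are due to \citet{source}.
So is the explanation of the effect by linearizing the cost, including the limiting slope $\beta_M\|\nabla c(\mu)\|$ that appears below.
As they point out, $\beta_M$ is the progress coefficient of evolution strategies \citep{beyer2001}.
Likelihood-ratio estimators for best-of-$M$ and order-statistic objectives were developed by \citet{walder2025} and \citet{parmas2026}.
\citet{liu2026} find a related growth of variance in a first-order model, for the different objective of fitting a Gaussian to the winning action by maximum likelihood.

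\textbf{Gaussian smoothing and envelope arguments.}
Our tools are standard.
Lemma~\ref{lem:density} is the Gaussian likelihood-ratio identity \citep{williams1992}; derivatives in the noise scale are also studied by \citet{lelidec2021} and \citet{petersen2024}.
Inserting a Taylor remainder into such an identity is how \citet{nesterov2017} compare the gradient of a smooth function with that of its Gaussian smoothing.
We apply their device to the scale derivative of a nonsmooth maximum, whose leading term is positively homogeneous rather than linear.
For the companion results we use the principle that the envelope formula holds wherever the value function is differentiable \citep{milgrom2002}, and a textbook bound on the gradient of a nonnegative smooth function \citep{nesterov2004}.
We prove each of these facts in the form we need.

\section{Preliminaries}

\paragraph{ReMax objective.}
Fix a cost $c:\R^d\to\R$ and a retry budget $M\ge1$.
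Let $\xi_1,\ldots,\xi_M$ be independent $\cN(0,I_d)$ vectors.
For a mean $\mu\in\R^d$ and a scale $\sigma>0$, the actions and the objective are
\[
    A_m=\mu+\sigma\xi_m,
    \qquad
    J^M(\mu,\sigma)=\E\Big[\max_{m\le M}\{-c(A_m)\}\Big].
\]
The entropy of this policy is $d\log\sigma$ plus a constant, so the sign of $\partial_\sigma J^M$ determines whether gradient ascent raises it.

\paragraph{Notation.}
Norms are Euclidean.
We put $n=Md$ and regard $\xi=(\xi_1,\ldots,\xi_M)$ as one standard Gaussian vector in $\R^n$, so that $\E\|\xi\|^2=n$ and $\E\|\xi\|^4=n(n+2)$.
For independent standard normal variables $Z_m$, let $\beta_M=\E[\max_{m\le M}Z_m]$.

\section{Gradient Analysis}\label{sec:analysis}

\paragraph{Setup and assumptions.}
The main result uses only the first of the following conditions.

\begin{assumption}[Smoothness]\label{ass:smooth}
The gradient of $c$ exists everywhere and is $L$-Lipschitz, where $L>0$.
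\end{assumption}

\begin{assumption}[Strong convexity]\label{ass:convex}
There is $\lambda>0$ with $c(a+h)\ge c(a)+\nabla c(a)^\top h+\frac\lambda2\|h\|^2$ for all $a,h\in\R^d$.
\end{assumption}

\begin{assumption}[Minimum at the origin]\label{ass:min}
$c(a)\ge c(0)=0$ for all $a\in\R^d$.
\end{assumption}

Under Assumption~\ref{ass:smooth}, integrating $\nabla c$ along a segment gives Taylor's inequality
\begin{equation}\label{eq:taylor}
    \big|c(a+h)-c(a)-\nabla c(a)^\top h\big|\le\tfrac L2\|h\|^2 .
\end{equation}
In particular, $c$ grows at most quadratically and $J^M$ is finite.

\paragraph{Entropy increase effect for $M>1$.}
Our first statement contains Proposition~1 of \citet{source}.

\begin{proposition}[Entropy Increase Effect]\label{prop:increase}
Under Assumption~\ref{ass:smooth}, the derivative $\partial_\sigma J^M(\mu,\sigma)$ exists for all $\mu\in\R^d$ and $\sigma>0$, and
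\begin{equation}\label{eq:main}
    \big|\partial_\sigma J^M(\mu,\sigma)-\beta_M\|\nabla c(\mu)\|\big|\le Ln(n+1)\,\sigma .
\end{equation}
If $M\ge2$ and $\nabla c(\mu)\ne0$, then $\sigma_0:=\beta_M\|\nabla c(\mu)\|/(Ln(n+1))$ is positive and
\[
    \partial_\sigma J^M(\mu,\sigma)>0\qquad\text{for all }\sigma\in(0,\sigma_0).
\]
\end{proposition}

See App.~\ref{app:increase} for the proof.
For an affine cost, $J^M$ is affine in $\sigma$ with slope $\beta_M\|\nabla c(\mu)\|$.
Curvature changes every reward, and hence the best reward, by a term of order $\sigma^2$.
Differentiating the density costs one factor of $1/\sigma$, so the slope changes by a term of order $\sigma$.

\paragraph{Entropy decrease for $M=1$.}
With a single sample we have $\beta_1=0$, and curvature decides the sign.

\begin{proposition}[Entropy Decrease for $M=1$]\label{prop:decrease}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:convex}, $\partial_\sigma J^1(\mu,\sigma)\le-\lambda d\sigma$ for all $\mu\in\R^d$ and $\sigma>0$.
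\end{proposition}

The original statement also requires $c\in C^2$, in order to apply Stein's lemma.
The proof in App.~\ref{app:decrease} uses the monotonicity of $\nabla c$ instead.

\paragraph{Gradient damping effect.}
Let $m^\star$ be an index minimizing $c(A_m)$, with ties broken by any measurable rule.

\begin{proposition}[Gradient Damping]\label{prop:damping}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:min}, for all $M\ge1$, $\mu\in\R^d$ and $\sigma>0$, the objective is differentiable and
\[
    \|\nabla_\mu J^M(\mu,\sigma)\|\le L\,\E\Big[\min_m\|A_m\|\Big],
    \qquad
    |\partial_\sigma J^M(\mu,\sigma)|\le L\,\E\Big[\|\xi_{m^\star}\|\min_m\|A_m\|\Big].
\]
\end{proposition}

See App.~\ref{app:damping} for the proof.
\citet{source} obtain these bounds with $L\sqrt{L/\lambda}$ in place of $L$, under Assumptions~\ref{ass:smooth} and~\ref{ass:convex} with $c(0)=0$ and $\nabla c(0)=0$.
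Those hypotheses give $\frac\lambda2\|a\|^2\le c(a)\le\frac L2\|a\|^2$, hence Assumption~\ref{ass:min} and $\lambda\le L$, so their result follows.
Propositions~\ref{prop:increase} and~\ref{prop:damping} also cover costs such as $\frac12\max\{\|a\|-1,0\}^2$, for which ties occur with positive probability.

\paragraph{Range of scales.}
We chose the constant in Eq.~\eqref{eq:main} to keep the proof short.
A little more work gives the right dependence on the dimension.

\begin{proposition}[Sharper Threshold]\label{prop:range}
Under Assumption~\ref{ass:smooth}, Eq.~\eqref{eq:main} holds with $d+\sqrt{2dM}$ in place of $n(n+1)$.
For the cost $c(a)=\frac L2\|a\|^2$,
\[
    \partial_\sigma J^M(\mu,\sigma)\le\beta_M\|\nabla c(\mu)\|-L\big(d-\sqrt{2dM}\big)\sigma .
\]
\end{proposition}

See App.~\ref{app:range} for the proof.
Thus, for fixed $M\ge2$ and $d\to\infty$, the largest threshold valid for all $L$-smooth costs with a given nonzero gradient at $\mu$ is $(1+o(1))\,\beta_M\|\nabla c(\mu)\|/(Ld)$.

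\section{Conclusion}

The entropy increase effect follows from Taylor's inequality and the derivative of the Gaussian density.
It does not depend on which sample wins, or on the winner being unique.

\paragraph{Limitations and future work.}
Like the original analysis, ours treats one state, a fixed cost and an isotropic policy without squashing.
It concerns the exact gradient and says nothing about the variance of its estimators.
We have not revisited Corollary~1 of \citet{source}, which estimates the two expectations in Proposition~\ref{prop:damping}.
It would be useful to have comparable guarantees for a critic that is trained together with the policy.

\appendix

\section{Proofs of Propositions in Sec.~\ref{sec:analysis}}

\begin{lemma}[Differentiating the density]\label{lem:density}
Let $F:\R^n\to\R$ be continuous with $|F(x)|\le C(1+\|x\|^2)$ for some $C$.
Then $(y,\sigma)\mapsto\E[F(y+\sigma\xi)]$ is continuously differentiable on $\R^n\times(0,\infty)$, and
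\[
    \partial_\sigma\E[F(y+\sigma\xi)]=\frac1\sigma\,\E\big[F(y+\sigma\xi)\,(\|\xi\|^2-n)\big].
\]
\end{lemma}

\begin{proof}
The expectation equals $\int F(x)p(x)\,dx$, where $p(x)=(2\pi\sigma^2)^{-n/2}e^{-\|x-y\|^2/(2\sigma^2)}$.
For $(y,\sigma)$ in a compact subset of $\R^n\times(0,\infty)$, the density and its first derivatives in $(y,\sigma)$ are bounded by $C'e^{-\varepsilon\|x\|^2}$ for some $C',\varepsilon>0$.
So we may differentiate under the integral sign, and the derivatives are continuous.
The formula follows from $\partial_\sigma p=\sigma^{-1}(\|x-y\|^2/\sigma^2-n)\,p$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:increase}}\label{app:increase}

\begin{proof}
Write $g=\nabla c(\mu)$.
For $x=(x_1,\ldots,x_M)\in\R^n$, define the continuous function
\[
    R(x)=\max_m\{-c(\mu+x_m)\}-\max_m\{-c(\mu)-g^\top x_m\}.
\]
Since $|\max_m u_m-\max_m v_m|\le\max_m|u_m-v_m|$, Eq.~\eqref{eq:taylor} gives
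\begin{equation}\label{eq:remainder}
    |R(x)|\le\tfrac L2\max_m\|x_m\|^2\le\tfrac L2\|x\|^2 .
\end{equation}
The variables $-g^\top\xi_m$ are independent $\cN(0,\|g\|^2)$, so
\begin{equation}\label{eq:split}
    J^M(\mu,\sigma)=-c(\mu)+\sigma\beta_M\|g\|+\E[R(\sigma\xi)].
\end{equation}
By Lemma~\ref{lem:density} with $F=R$ and $y=0$, this is differentiable in $\sigma$, and
\[
    \big|\partial_\sigma J^M(\mu,\sigma)-\beta_M\|g\|\big|
    =\frac1\sigma\Big|\E\big[R(\sigma\xi)(\|\xi\|^2-n)\big]\Big|
    \le\frac{L\sigma}2\,\E\big[\|\xi\|^4+n\|\xi\|^2\big]
    =Ln(n+1)\,\sigma .
\]
For $M\ge2$ we have $\beta_M\ge\beta_2=\frac12\E|Z_1-Z_2|>0$.
If also $g\ne0$, then $\sigma_0>0$, and the last display gives $\partial_\sigma J^M(\mu,\sigma)>0$ on $(0,\sigma_0)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:decrease}}\label{app:decrease}

The remaining propositions use the pathwise formulas.
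\citet{source} derive these when ties have probability zero; an envelope argument gives them in general.
We abbreviate $A_\star=A_{m^\star}$ and $\xi_\star=\xi_{m^\star}$.

\begin{lemma}[Pathwise formulas with ties]\label{lem:path}
Under Assumption~\ref{ass:smooth}, $J^M$ is continuously differentiable on $\R^d\times(0,\infty)$, with
\[
    \nabla_\mu J^M=-\E[\nabla c(A_\star)],
    \qquad
    \partial_\sigma J^M=-\E[\nabla c(A_\star)^\top\xi_\star].
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:density}, with $F(x)=\max_m\{-c(x_m)\}$ and $y=(\mu,\ldots,\mu)$, gives continuous differentiability.
Now move the parameters by $u\in\R^d$ and $s>-\sigma$, but keep the index selected at $(\mu,\sigma)$.
By Eq.~\eqref{eq:taylor},
\begin{align*}
    J^M(\mu+u,\sigma+s)
    &\ge-\E[c(A_\star+u+s\xi_\star)]\\
    &\ge J^M(\mu,\sigma)-\E[\nabla c(A_\star)^\top(u+s\xi_\star)]-\tfrac L2\E\|u+s\xi_\star\|^2 .
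\end{align*}
The expectations are finite because $\|\xi_\star\|\le\|\xi\|$ and $\nabla c$ grows at most linearly.
The first and last expressions are differentiable in $(u,s)$ and agree at $(0,0)$.
Their difference therefore has a minimum there, so their gradients agree there.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:decrease}]
Adding the strong convexity inequalities at $a$ and $a+h$ gives $(\nabla c(a+h)-\nabla c(a))^\top h\ge\lambda\|h\|^2$.
Since $\E[\xi_1]=0$, Lemma~\ref{lem:path} yields
\[
    \partial_\sigma J^1(\mu,\sigma)
    =-\E\big[(\nabla c(\mu+\sigma\xi_1)-\nabla c(\mu))^\top\xi_1\big]
    \le-\lambda\sigma\,\E\|\xi_1\|^2=-\lambda d\sigma .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:damping}}\label{app:damping}

\begin{proof}
Taking $h=-\nabla c(a)/L$ in Eq.~\eqref{eq:taylor} gives $0\le c(a+h)\le c(a)-\|\nabla c(a)\|^2/(2L)$.
The origin is a minimizer, so $\nabla c(0)=0$, and Eq.~\eqref{eq:taylor} also gives $c(a)\le\frac L2\|a\|^2$.
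Hence
\[
    \|\nabla c(A_\star)\|^2\le2L\,c(A_\star)=2L\min_m c(A_m)\le L^2\min_m\|A_m\|^2 .
\]
Take square roots and substitute into the two formulas of Lemma~\ref{lem:path}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:range}}\label{app:range}

\begin{proof}
Write $g=\nabla c(\mu)$ and $D=\max_m\big|\|\xi_m\|^2-d\big|$.
Each $\|\xi_m\|^2$ has mean $d$ and variance $2d$, so $\E D\le(\E D^2)^{1/2}\le\sqrt{2dM}$.

Apply Eq.~\eqref{eq:taylor} with $a=A_\star$ and $h=-\sigma\xi_\star$, take expectations, and use Lemma~\ref{lem:path}.
This gives the first of the two bounds
\[
    \big|c(\mu)+J^M-\sigma\,\partial_\sigma J^M\big|\le\tfrac L2\sigma^2(d+\E D),
    \qquad
    \big|c(\mu)+J^M-\sigma\beta_M\|g\|\big|\le\tfrac L2\sigma^2(d+\E D),
\]
and Eqs.~\eqref{eq:remainder} and~\eqref{eq:split} give the second.
The triangle inequality and division by $\sigma$ prove the first claim.

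For $c(a)=\frac L2\|a\|^2$ we have $\nabla c(A_\star)=g+L\sigma\xi_\star$.
Since $-g^\top\xi_\star\le\max_m\{-g^\top\xi_m\}$ and $\|\xi_\star\|^2\ge d-D$,
\[
    \partial_\sigma J^M=\E[-g^\top\xi_\star]-L\sigma\,\E\|\xi_\star\|^2
    \le\beta_M\|g\|-L\big(d-\sqrt{2dM}\big)\sigma .\qedhere
\]
\end{proof}

\end{document}
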